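# Capacity of Gaussian Stego-Channels with Composite Norm Steganalyzers

Claude

*Autonomous unpublished manuscript*

*Abstract*—Harmsen and Pearlman showed that several steganalyzers run together leave a secure capacity no larger than the smallest of their individual capacities. This work asks how much smaller it can be. The setting is their Gaussian stego-channel, with a fixed finite number of steganalyzers. Each permissible set is assumed to be convex, symmetric, and contained in that of a variance steganalyzer of capacity $C_0=\frac12\log(1+P)$.

Two sharp answers are proved. First, write the individual capacities as $\frac{\theta_i}{2}\log(1+P/\theta_i)$. They force the composite capacity to be positive if and only if $\sum_i(1-\theta_i)<1$. Second, steganalyzers that each leave the full capacity $C_0$ can lower it when combined. The infimum over all such finite families is exactly $\frac12\log\left(1+\frac{P^2}{1+P}\right)$, and two steganalyzers already come within an absolute constant factor of it. Both answers hold for every division of the noise between the encoder and the attack.

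*Index Terms*—Steganographic capacity, composite steganalyzer, Gaussian channel, convex geometry, random polytopes

## I. Introduction

### A. Background

An adversary who owns several detectors can run all of them and raise an alarm when any one is triggered. In the model of Harmsen and Pearlman [1], this composite $\mathbf h$ of steganalyzers $\mathbf g_1,\dots,\mathbf g_k$ satisfies

$$C(\mathbf h)\le\min_i C(\mathbf g_i), \tag{1}$$

where $C$ is the secure capacity [1, Thm. 2.12]. The bound does not say whether anything is left to the hider. In particular, it does not say whether detectors that are useless one at a time can be useful together.

For unrestricted steganalyzers there is no lower bound, because two permissible sets may be disjoint. We study steganalyzers that threshold a norm of the signal and include the variance test of [1, Sec. IV]. Thresholds on the energy of a filtered residual, on higher absolute moments, on spectral peaks, and on a bank of correlators all give examples.

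Table I lists the results. There $C_0=\frac12\log(1+P)$ is the capacity of the variance test alone. The individual capacities are $C_i=\frac{\theta_i}{2}\log(1+P/\theta_i)$, their total loss is $D=\sum_i(C_0-C_i)$, and

$$C_*:=\frac12\log\left(1+\frac{P^2}{1+P}\right). \tag{2}$$

The constant $K$ is absolute, and $K_P$ depends only on $P$.

TABLE I. WORST COMPOSITE CAPACITY OF $k$ NORM STEGANALYZERS

| Individual capacities | Worst composite capacity | Thm. |
|---|---|---|
| Arbitrary | Positive if and only if $\sum_i(1-\theta_i)<1$ | 3.1 |
| Arbitrary | Between $C_0-D-4k$ and $\max\{C_0-D,0\}$ | 3.2 |
| Arbitrary | At least $C_*-K_PD^{1/6}$ | 4.1 |
| All equal to $C_0$ | Tends to $C_*$ as $k\to\infty$ | 4.1, 4.2 |
| Both equal to $C_0$, $k=2$ | Less than $C_0$, and between $C_*$ and $KC_*$ | 4.3 |

### B. Previous Work

The closest earlier result is (1), and we know of no earlier lower bound for composite steganalyzers. Work on perfect security, such as [2], prescribes the distribution of the stego-signal, so separate detectors do not arise.

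Lower bounds for intersections of symmetric convex sets are known for Gaussian measure [3] and for volume [4]. Theorem 3.2 is an analogue of the volume bounds. Capacity behaves differently from both quantities, as Section V shows. Mourtada [5] characterizes the minimax redundancy, or Gaussian channel capacity, of an arbitrary set up to universal constant factors. The present questions require exact constants.

Several ideas are borrowed. The output of a good code is close to Gaussian in relative entropy and transport distance [6], and below its design signal-to-noise ratio the code is estimated like a Gaussian input [7]. Lemma 4.1 is a quantitative form of these facts. Covering a convex set by way of a section and a quotient is the entropy extension method [8]. The radius appearing in (2) corresponds to the volume threshold for random polytopes [9], [10]. The kernel argument in Theorem 4.3 is of the type introduced by Kashin [11].

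### C. Groundwork

*1) Notation:* Logarithms are natural, $|x|$ is the Euclidean norm, and $B(r)$ is the closed ball of radius $r$ about the origin. The vectors $G$ and $N$ are standard Gaussian, with law $\gamma$. For $X$ independent of $N$ we write $I(X):=I(X;X+N)$.

A *body* is a nonempty compact convex set $S$ with $S=-S$. It may have empty interior. The least number of balls of radius $r$ that cover $S$ is $\mathcal N(S,r)$. A set is *$r$-separated* if its mutual distances exceed $r$. A maximal $r$-separated subset of $S$ has at least $\mathcal N(S,r)$ points.

*2) Gaussian Stego-Channel:* The encoder sends $x\in\mathbb R^n$. The steganalyzer sees $Y=x+N_e$ and the decoder sees $Z=Y+N_a$. The noises are independent, white and Gaussian, with variances $\sigma_e^2,\sigma_a^2\ge0$, not both zero. We rescale so that $\sigma_e^2+\sigma_a^2=1$.

A steganalyzer $\mathbf g$ is a sequence of permissible sets $\mathcal P_n\subseteq\mathbb R^n$. A transmission *passes* if $Y\in\mathcal P_n$ and is detected otherwise. A rate $R$ is securely achievable if there are codes of size $M_n$, with $\liminf\frac1n\log M_n\ge R$, whose average probabilities of error and of detection tend to zero. The supremum of these rates is $C(\mathbf g)$.

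*3) Norm Steganalyzers:* Fix $c>\sigma_e^2$ and put $P=c-\sigma_e^2$. In unscaled units, $P=(c-\sigma_e^2)/(\sigma_e^2+\sigma_a^2)$. The variance steganalyzer has $\mathcal P_n=B(\sqrt{nc})$ and capacity $C_0$ [1, Thm. 4.2].

A *norm steganalyzer* is one for which every $\mathcal P_n$ is a body contained in $B(\sqrt{nc})$. It is *free* if $C(\mathbf g)=C_0$.

*4) Composite Capacity:* The permissible sets of the composite $\mathbf h$ are the intersections of those of $\mathbf g_1,\dots,\mathbf g_k$. The number $k$ does not depend on $n$. For $C_1,\dots,C_k\in(0,C_0]$ define

$$\Gamma(C_1,\dots,C_k):=\inf\{C(\mathbf h):\ \mathbf g_i\text{ is a norm steganalyzer with }C(\mathbf g_i)\ge C_i\text{ for each }i\}.$$

The function

$$f(\theta):=\frac\theta2\log\left(1+\frac P\theta\right),\qquad f(0):=0,$$

is continuous, strictly increasing and strictly concave on $[0,1]$. We set $\theta_i=f^{-1}(C_i)$, $d_i=C_0-C_i$ and $D=\sum_id_i$.

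*Example 1:* Neither symmetry nor convexity can be dropped. Intersect $B(\sqrt{nc})$ with $\{y_1\ge1\}$ and with $\{y_1\le-1\}$ to get two convex steganalyzers. Use $\{|y_1|\le\log n\}$ and $\{|y_1|\ge2\log n\}$ to get two symmetric ones. All four have capacity $C_0$, since the encoder can fix $x_1$ at negligible cost. Each pair has an empty composite.

## II. Safe Inputs

### A. Standard Results

We use three elementary bounds on mutual information [12]. If $X$ lies in a subspace of dimension $m$, and $\Pi$ is any orthogonal projection, then

$$I(X)\le\frac m2\log\left(1+\frac{E|X|^2}{m}\right),\qquad I(X)\le I(\Pi X)+I(X-\Pi X). \tag{3}$$

If $X\in S\subseteq\mathbb R^n$, conditioning on the index of a covering ball gives

$$I(X)\le\log\mathcal N(S,r\sqrt n)+\frac n2\log(1+r^2). \tag{4}$$

We also use the following published facts. F1–F3 are standard [13].

**F1 (Nets).** For $0<\eta\le1$, a body $F$ of dimension at most $m$ is covered by at most $(3/\eta)^m$ sets $z+\eta F$ with $z\in F$. The unit sphere of $\mathbb R^m$ has an $\eta$-net of at most $(3/\eta)^m$ unit vectors.

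**F2 (Caps).** If $U$ is uniform on the unit sphere of $\mathbb R^m$, $|u|=1$ and $0<t<1$, then $\Pr\{|\langle u,U\rangle|\ge t\}\le(1-t^2)^{(m-1)/2}$.

**F3 (Gaussian measure).** The measure $\gamma$ is log-concave. If $\psi$ is 1-Lipschitz, each of the two events $\pm(\psi(G)-E\psi(G))\ge s$ has probability at most $e^{-s^2/2}$.

**F4 (Talagrand [14]).** If the law of $Z$ has relative entropy $\Delta$ with respect to the law of $\sqrt s\,G$, there is a coupling with $E|Z-\sqrt s\,G|^2\le2s\Delta$.

**F5 (Gordon [15]).** Let $\Xi$ be a matrix with $m$ rows and independent standard Gaussian entries. For a nonempty closed set $\Omega$ of unit vectors,
$$E\min_{v\in\Omega}|\Xi v|\ge\sqrt{m-1}-E\max_{v\in\Omega}\langle G,v\rangle .$$

**F6 (Milman [16], [13, Ch. 8]).** There is an absolute constant $K_0$ with the following property. Every body $S\subseteq\mathbb R^n$ has a centered ellipsoid $\mathcal E$ in its span such that each of $S,\mathcal E$ is covered by at most $e^{K_0n}$ translates of the other.

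**F7 (Matrix deviation [17, Thm. 9.1.1]).** There is an absolute constant $K_1$ such that, for $\Xi$ as in F5 and every bounded set $T$,
$$E\sup_{a\in T}\big||\Xi a|-\sqrt m\,|a|\big|\le K_1\,E\sup_{a\in T}|\langle G,a\rangle| .$$

### B. Safe Sets

The first lemma moves the constraint from the steganalyzer's observation to the channel input.

*Lemma 2.1 (Safe Sets):* Let $\mathbf g$ be a norm steganalyzer with $C(\mathbf g)\ge C>0$. For large $n$ there are a body $S\subseteq\mathbb R^n$ and a finitely supported $X\in S$ such that

- (a) inputs in $S$ pass with probability $1-o(1)$, uniformly over $S$;
- (b) $|x|^2\le nP+o(n)$ for all $x\in S$;
- (c) $I(X)\ge nC-o(n)$.

*Proof:* By a diagonal argument, the rate $C$ is itself securely achievable. Let the codes have error and detection probabilities at most $\epsilon_n$ and $\delta_n$, where both bounds are positive and tend to zero. Put
$$S=\{x:\Pr\{x+N_e\in\mathcal P_n\}\ge1-3\delta_n\}.$$
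This set satisfies (a). It is closed and symmetric, and it is convex by log-concavity.

By Markov's inequality, at least a third of the codewords lie in $S$ and have error probability at most $3\epsilon_n$. Take $X$ uniform on them. Fano's inequality gives (c).

Finally, let $J\subseteq\{1,\dots,n\}$. The energy $|Y_J|^2$ of the coordinates in $J$ has mean $|x_J|^2+\sigma_e^2|J|$ and variance at most $4|x_J|^2+2n$. By Chebyshev's inequality,

$$\Pr\{|Y_J|^2\le\sigma_e^2|J|+u\}\ge\tfrac12\quad\Longrightarrow\quad|x_J|^2\le u+\sqrt{8|x_J|^2+4n}. \tag{5}$$

Taking all coordinates and $u=nP$ gives (b). ∎

We call $S$ a *safe set* of $\mathbf g$. Suppose $S_1,\dots,S_k$ are safe sets of $\mathbf g_1,\dots,\mathbf g_k$. By the union bound, every code in $\bigcap_iS_i$ has vanishing probability of detection under $\mathbf h$. To bound $C(\mathbf h)$ from below, it therefore suffices to find reliable codes in this intersection.

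## III. Positive Composite Capacity

This section determines which individual capacities allow the adversary to close the channel.

### A. Covering Bounds

*Lemma 3.1 (Covering an Intersection):* For bodies $S_1,\dots,S_k\subseteq B(R)\subseteq\mathbb R^n$ and $0<\eta\le1$,

$$\mathcal N\Big(\bigcap_iS_i,\ \eta R\Big)\ge\left(\frac\eta3\right)^{(k-1)n}\prod_i\mathcal N(S_i,8\eta R). \tag{6}$$

*Proof:* Let $\mathcal A=S_1\times\dots\times S_k$ and $\Lambda(x_1,\dots,x_k)=(x_2-x_1,\dots,x_k-x_1)$. By F1, the body $\Lambda\mathcal A$ is covered by at most $(3/\eta)^{(k-1)n}$ sets $\Lambda a+\eta\Lambda\mathcal A$ with $a\in\mathcal A$.

Thus each $x\in\mathcal A$ has $\Lambda(x-a-\eta b)=0$ for one of these points $a$ and some $b\in\mathcal A$. The vector $x-a-\eta b$ lies in $3\mathcal A$, so it equals $(3y,\dots,3y)$ with $y\in\bigcap_iS_i$. Fix a minimal cover of $\bigcap_iS_i$ by balls of radius $\eta R$, and let $y_0$ be the center of a ball containing $y$. Then $|x_i-a_i-3y_0|\le4\eta R$ for every $i$.

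Now choose a maximal $8\eta R$-separated subset of each $S_i$. Distinct points of their product have distinct pairs $(a,y_0)$. Counting the pairs gives (6). ∎

The next lemma says that a convex set whose capacity exceeds $f(\theta)$ has at least $\theta n$ dimensions at fine scales.

*Lemma 3.2 (Dimension):* Let the bodies $S$ and inputs $X$ satisfy (b) and (c) of Lemma 2.1. Let $0<\theta<1$ and $f(\theta)<C\le C_0$. There is $b>0$, depending only on $P,\theta,C$, such that for large $n$,
$$\mathcal N(S,r\sqrt n)\ge(b/r)^{\theta n}\qquad\text{for all }0<r\le b .$$

The proof is in Appendix A.

### B. The Threshold

*Theorem 3.1 (Positivity Threshold):* Let $s=\sum_i(1-\theta_i)$. Then $\Gamma(C_1,\dots,C_k)>0$ if and only if $s<1$. Moreover, there are norm steganalyzers with $C(\mathbf g_i)\ge C_i$ and

$$C(\mathbf h)\le f(\max\{1-s,0\}). \tag{7}$$

*Proof:*

**Achievability:** Suppose $s<1$, and choose $\theta_i'\in(0,\theta_i)$ with $\sum_i\theta'_i>k-1$. Let $S_i$ be safe sets of any norm steganalyzers with $C(\mathbf g_i)\ge C_i$. For large $n$ they lie in $B(R\sqrt n)$, where $R=\sqrt{1+P}$. For small $\eta$, Lemmas 3.1 and 3.2 give
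$$\mathcal N\Big(\bigcap_iS_i,\ \eta R\sqrt n\Big)^{1/n}\ge\left(\frac\eta3\right)^{k-1}\prod_i\left(\frac{b_i}{8\eta R}\right)^{\theta_i'} .$$

The total power of $\eta$ on the right is negative. We may therefore fix $\eta$, depending only on $P,C_1,\dots,C_k$, so that the right side is at least $e$. The intersection then contains at least $e^n$ points that are $\eta R\sqrt n$-separated.

Under nearest-neighbor decoding, each pairwise error probability is at most $e^{-n\eta^2R^2/8}$. The union bound on a subcode gives $C(\mathbf h)\ge\min\{1,\eta^2R^2/8\}$. This bound does not depend on the steganalyzers.

**Converse:** Let $s_i=\sum_{l\le i}(1-\theta_l)$ and $J_i=\{j\le n: ns_{i-1}<j\le ns_i\}$. Give $\mathbf g_i$ the permissible set
$$\{y\in B(\sqrt{nc}):|y_{J_i}|^2\le\sigma_e^2|J_i|+n^{3/4}\}.$$
Fix $P'<P$. An input that vanishes on $J_i$ and has energy at most $nP'$ passes with probability $1-o(1)$. At least $\theta_in-1$ coordinates remain available, so $C(\mathbf g_i)\ge f(\theta_i)=C_i$.

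If $C(\mathbf h)>0$, apply Lemma 2.1 to $\mathbf h$. By (5), its safe inputs have energy $o(n)$ on $\bigcup_iJ_i$. There are $n\max\{1-s,0\}+O(1)$ other coordinates. Now (3) gives (7), whose right side is zero when $s\ge1$. ∎

*Corollary 3.1 (Critical Total Loss):* Let $D_*=C_0-\frac{P}{2(1+P)}$. If $D\le D_*$, then $\Gamma>0$ for every $k$. No larger constant has this property.

*Proof:* We have $D_*=f'(1)$. By strict concavity, $d_i>D_*(1-\theta_i)$ whenever $\theta_i<1$, so $D\le D_*$ implies $s<1$. On the other hand, $\theta_i=1-1/k$ gives $s=1$ and $D=k\,(f(1)-f(1-1/k))\to D_*$. ∎

### C. An Additive Bound

*Theorem 3.2 (Losses Add):*
$$C_0-D-4k\le\Gamma(C_1,\dots,C_k)\le\max\{C_0-D,0\}.$$

*Proof:* The function $u\mapsto C_0-f(1-u)$ is convex and vanishes at zero, so it is superadditive. Hence $f(1-s)\le C_0-D$ when $s<1$. The upper bound follows from (7).

The lower bound is trivial for $k=1$, so let $k\ge2$. By (4), the safe sets satisfy $\frac1n\log\mathcal N(S_i,8\sqrt n)\ge C_i-\frac12\log65-o(1)$. Apply (6) with $R=\sqrt{n(1+P)}$ and $\eta=e^{-C_0}$. By F1, enlarging the covering radius from $\sqrt n$ to $3\sqrt n$ costs a factor of at most $9^n$. Thus
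$$\frac1n\log\mathcal N\Big(\bigcap_iS_i,3\sqrt n\Big)\ge C_0-D-\frac k2\log65-(k+1)\log3-o(1).$$
The right side exceeds $C_0-D-4k$ for large $n$. A $3\sqrt n$-separated code is decoded correctly whenever $|N|\le\frac32\sqrt n$, and this event has probability tending to one. ∎

## IV. Free Steganalyzers

We now turn to steganalyzers that individually cost the hider little or nothing.

### A. The Lower Bound

*Theorem 4.1 (Capacity Floor):* There is a constant $K_P$, depending only on $P$, such that for every $k$,
$$\Gamma(C_1,\dots,C_k)\ge C_*-K_PD^{1/6}.$$
In particular, every finite composite of free norm steganalyzers has capacity at least $C_*$.

The proof uses two lemmas. The first shows that the safe set of a nearly free steganalyzer comes close to a typical Gaussian vector of power about $P^2/(1+P)$. Write $a_t=P/\sqrt{P+t}$.

*Lemma 4.1 (Gaussian Approximation):* Let $S$ and $X$ satisfy (b) and (c) of Lemma 2.1, and let $d>C_0-C$ and $0<\eta\le1$. With $A=\sqrt2\,(1+2\sqrt{P+2}/P)$, for large $n$,
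$$E\operatorname{dist}(G,\,S/a_{1+\eta})\le A\sqrt{nd/\eta}.$$

*Proof:* Let $Z_t=X+\sqrt t\,N$ have density $p_t$. Let $\Delta(t)$ be its relative entropy with respect to the law of $\sqrt{P+t}\,G$. Then
$$\Delta(1)=nC_0-I(X)+\frac{E|X|^2-nP}{2(1+P)}\le nd$$
for large $n$. De Bruijn's identity [12] gives $\Delta'(t)=-\frac12J(t)$, where
$$J(t)=E\Big|\nabla\log p_t(Z_t)+\frac{Z_t}{P+t}\Big|^2 .$$
Since $\Delta\ge0$, some $t\in[1,1+\eta]$ has $J(t)\le2nd/\eta$. This $t$ also has $\Delta(t)\le nd$.

Differentiating the Gaussian mixture $p_t$ gives $E[X|Z_t]=Z_t+t\nabla\log p_t(Z_t)$. This conditional mean lies in $S$ by convexity. Therefore
$$E\operatorname{dist}\Big(\frac P{P+t}Z_t,\,S\Big)^2\le t^2J(t).$$
By F4, the vector $\frac P{P+t}Z_t$ can be coupled to $a_tG$ with mean squared distance at most $2a_t^2nd$. The triangle inequality gives
$$E\operatorname{dist}(G,S/a_t)\le\frac t{a_t}\sqrt{2nd/\eta}+\sqrt{2nd}\le A\sqrt{nd/\eta}.$$
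Finally, $S/a_t\subseteq S/a_{1+\eta}$. ∎

A point that is near each of several sets need not be near their intersection. For bodies and a Gaussian point, however, it is.

*Lemma 4.2 (Intersection):* Let $T_1,\dots,T_k\subseteq\mathbb R^n$ be bodies with $E\operatorname{dist}(G,T_i)\le r_i$, where $r_i^2\ge2\log(4k)$. For $0<\eta\le1$,

$$E\operatorname{dist}\Big(G,\bigcap_iT_i\Big)\le6\eta\sqrt n+6\eta^{-3/2}\Big(\sum_ir_i^2\Big)^{1/2}. \tag{8}$$

*Proof:* **Step 1: confining the errors to subspaces.** We find subspaces $V_i$ such that

$$\dim V_i\le11r_i^2/\eta^2,\qquad B(2r_i)\subseteq\eta T_i+V_i. \tag{9}$$

Let $\Omega$ be the set of unit vectors $v$ with $\max_{x\in T_i}\langle v,x\rangle\le2r_i/\eta$. If $\Omega$ is empty, take $V_i=\{0\}$.

Otherwise, every $v\in\Omega$ has $\langle G,v\rangle\le\operatorname{dist}(G,T_i)+2r_i/\eta$. Hence $E\max_{v\in\Omega}\langle G,v\rangle\le3r_i/\eta$. By F5, some matrix with $\lfloor9r_i^2/\eta^2\rfloor+2$ rows has a kernel that misses $\Omega$. Let $V_i$ be its row space.

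In both cases, the support function of $T_i$ exceeds $2r_i/\eta$ at every unit vector of $V_i^\perp$. The projection of $T_i$ onto $V_i^\perp$ thus contains the ball of that radius in $V_i^\perp$. This proves (9).

**Step 2: making the errors small.** Consider the body
$$\mathcal A=\{(y,w_1,\dots,w_k):\ |y|\le2\sqrt n,\ \ w_i\in V_i,\ \ y-w_i\in(1+\eta)T_i\text{ for all }i\}.$$
By F3, $\Pr\{\operatorname{dist}(G,T_i)>2r_i\}\le1/(4k)$. Also $\Pr\{|G|>2\sqrt n\}\le1/4$. By (9), the projection of $\mathcal A$ onto the $y$-coordinate therefore has Gaussian measure at least $1/2$.

Let $F$ be the projection of $\mathcal A$ onto $w=(w_1,\dots,w_k)$. It is a body of dimension at most $m=\sum_i\dim V_i$. By F1 there is a point $z$ for which
$$L=\{y:(y,w)\in\mathcal A\text{ for some }w\in z+\eta F\}$$
has $\gamma(L)\ge\frac12(\eta/3)^m$. By log-concavity and the symmetry of $\gamma$, the set $L'=\frac12(L-L)$ has $\gamma(L')\ge\gamma(L)$. Since $\mathcal A$ and $F$ are convex and symmetric, every $y\in L'$ has some $w\in\eta F$ with $(y,w)\in\mathcal A$.

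**Step 3: cancelling the errors.** Given such a pair $(y,w)$, write $w=\eta w'$ with $(y',w')\in\mathcal A$. For every $i$,
$$y-\eta y'=(y-w_i)-\eta(y'-w'_i)\in(1+\eta)^2T_i .$$
The point $(y-\eta y')/(1+\eta)^2$ thus lies in $\bigcap_iT_i$, and it is within $6\eta\sqrt n$ of $y$.

So the distance from $G$ to $\bigcap_iT_i$ is at most $6\eta\sqrt n$ with probability at least $\frac12(\eta/3)^m$. The lower tail bound in F3 gives
$$E\operatorname{dist}\Big(G,\bigcap_iT_i\Big)\le6\eta\sqrt n+\sqrt{2\log2+2m\log(3/\eta)} .$$
Using (9) and $\log(3/\eta)\le1.2/\eta$ yields (8). ∎

*Proof of Theorem 4.1:* By enlarging $K_P$, we may assume that $D^{1/6}<1/(6+6A)$. Fix $\eta$ strictly between these two numbers. Choose $d_i'>d_i$ with $\sum_id_i'=\eta^6$, and put $a=a_{1+\eta}$.

Let $S_i$ be safe sets, $T_i=S_i/a$ and $T=\bigcap_iT_i$. By Lemma 4.1, the hypotheses of Lemma 4.2 hold for large $n$ with $r_i=A\sqrt{nd_i'/\eta}$. Hence
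$$E\operatorname{dist}(G,T)\le\xi\sqrt n,\qquad\xi:=6(1+A)\eta<1 .$$

Draw independent standard Gaussian vectors $G_1,\dots,G_M$. Let the codeword $x_l$ be the point of $aT=\bigcap_iS_i$ nearest to $aG_l$. Since this convex set contains the origin, $|x_l|\le a|G_l|$. By F3 and the law of large numbers, the output $Z=x_l+N$ satisfies, with probability tending to one,
$$\langle G_l,Z\rangle\ge n\,(a(1-\xi)-o(1)),\qquad|Z|^2\le n\,(1+a^2+o(1)),\qquad|G_l|^2=n+o(n).$$

Fix $0<t<a(1-\xi)/\sqrt{1+a^2}$. The decoder looks for the unique $l$ with $\langle G_l,Z\rangle\ge t|G_l||Z|$. The true index qualifies with probability tending to one. By F2, a false index qualifies with probability at most $M(1-t^2)^{(n-1)/2}$. Consequently
$$C(\mathbf h)\ge-\frac12\log\left(1-\frac{a^2(1-\xi)^2}{1+a^2}\right).$$

The right side is a smooth function of $\eta$ on $[0,1/(6+6A)]$ that involves only $P$. At $\eta=0$ it equals $\frac12\log(1+a_1^2)=C_*$. It is therefore at least $C_*-K_P\eta$. Let $\eta$ decrease to $D^{1/6}$. ∎

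### B. Steganalyzers that Approach the Floor

The examples are built from polytopes in the input space. The steganalyzer sees only a noisy copy of the input, so it cannot test membership in a polytope directly. The next lemma overcomes this by thresholding correlations over many short blocks.

*Lemma 4.3 (Realization):* Fix $1\le j\le k$ and $Q>0$. Suppose that for every large $m$ there are symmetric convex polytopes $H_1,\dots,H_k\subseteq B(\sqrt{(m-1)P})\subseteq\mathbb R^m$, with nonempty interior, such that

- (i) the intersection of any $j$ of them contains a finitely supported $X$ with $I(X)\ge mC_0-o(m)$;
- (ii) $\bigcap_{i=1}^kH_i\subseteq B(\sqrt{mQ})$.

Then there are norm steganalyzers $\mathbf g_1,\dots,\mathbf g_k$ such that the composite of any $j$ is free and $C(\mathbf h)\le\frac12\log(1+Q)$.

The proof is in Appendix B.

A *random codebook* will mean $M=\lceil e^{mC_0}\rceil$ independent points, uniform on the sphere of radius $\sqrt{(m-1)P}$ in $\mathbb R^m$. For large $m$ it spans $\mathbb R^m$ almost surely. For each $R<C_0$, its first $\lceil e^{mR}\rceil$ points have vanishing expected error probability, by Shannon's random coding theorem. By Fano's inequality, with probability tending to one the codebook supports an $X$ with $I(X)\ge mC_0-o(m)$.

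*Theorem 4.2 (Sharpness of the Floor):* For every $j\ge1$ and $\epsilon>0$ there are $k\ge j$ and norm steganalyzers $\mathbf g_1,\dots,\mathbf g_k$ such that the composite of any $j$ of them is free, while $C(\mathbf h)\le C_*+\epsilon$. Consequently,

$$\lim_{k\to\infty}\Gamma(\underbrace{C_0,\dots,C_0}_{k})=\frac12\log\left(1+\frac{P^2}{1+P}\right). \tag{10}$$

*Proof:* Let $Q>P^2/(1+P)$. Choose $t,\eta\in(0,1)$ with $t^2>P/(1+P)$ and $P(t+\eta)^2\le Q$.

Call a codebook *close* to a unit vector $u$ if one of its points $x$ has $|\langle u,x\rangle|\ge t|x|$. We have $(1+P)(1-t^2)<1$. So by F2 there is $\kappa>0$ such that, for large $m$, a random codebook is close to a given $u$ with probability at most $e^{-\kappa m}$. Choose an integer $L$ with $L\kappa>\log(3/\eta)$, and set $k=jL$.

For each $j$-element subset $J\subseteq\{1,\dots,k\}$, draw an independent random codebook $\mathcal C_J$. Define
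$$H_i=\operatorname{conv}\bigcup_{J\ni i}\big(\mathcal C_J\cup-\mathcal C_J\big).$$
Any $j$ of these polytopes share a codebook. Thus (i) of Lemma 4.3 holds with probability tending to one.

Take an $\eta$-net of the unit sphere as in F1. The probability that some net point is close to $L$ different codebooks is at most
$$\binom kj^L(3/\eta)^me^{-L\kappa m},$$
which tends to zero. Assume this does not happen.

Let $x\ne0$ lie in $\bigcap_iH_i$, and let $u$ be a net point within $\eta$ of $x/|x|$. The sets $J$ whose codebooks are close to $u$ cover at most $j(L-1)<k$ indices. Using $x\in H_i$ for an uncovered index $i$, we get $\langle u,x\rangle\le t\sqrt{mP}$. Therefore
$$|x|\le\langle u,x\rangle+\eta|x|\le(t+\eta)\sqrt{mP}\le\sqrt{mQ}.$$
This is (ii). Apply Lemma 4.3 with $Q$ near $P^2/(1+P)$.

Since a steganalyzer may be repeated, $\Gamma(C_0,\dots,C_0)$ is nonincreasing in $k$. Together with Theorem 4.1, this gives (10). ∎

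### C. Two Steganalyzers

*Theorem 4.3 (Two Free Steganalyzers):* There is an absolute constant $K$ such that, for every $P>0$,
$$\Gamma(C_0,C_0)<C_0\qquad\text{and}\qquad C_*\le\Gamma(C_0,C_0)\le KC_* .$$

*Proof:* The lower bound is Theorem 4.1. For the upper bounds, let $H_1,H_2$ be the symmetric convex hulls of two independent random codebooks. We apply Lemma 4.3 with $j=1$.

Choose $t\in(0,1)$ with $(1+P)^2(1-t^2)<1$. By F2 and a union bound over $M^2$ pairs, with probability tending to one all inner products between the two codebooks have modulus at most $tmP$. By bilinearity, $|x|^2=\langle x,x\rangle\le tmP$ on $H_1\cap H_2$. Taking $Q=tP$ proves the strict inequality.

The ratio $C_0/C_*$ is bounded on $P\ge\frac12$, so it remains to treat $P<\frac12$. Generate the $2M$ codewords by normalizing the columns of an $m\times2M$ standard Gaussian matrix $\Xi$. By the Chernoff bound, a column is shorter than $\sqrt m/2$ with probability at most $e^{-0.3m}$. Since $C_0<0.25$, with probability tending to one no column is that short.

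Apply F7 to the $\ell_1$ unit ball, for which $E\sup_a|\langle G,a\rangle|\le\sqrt{2\log(4M)}\le\sqrt{2mP}$ when $m$ is large. By Markov's inequality, with probability at least $1/2$,

$$\big||\Xi a|-\sqrt m\,|a|\big|\le w\|a\|_1\quad\text{for all }a,\qquad w:=3K_1\sqrt{mP}. \tag{11}$$

Fix a realization for which (11), the column bound and (i) all hold. Each $x\in H_1\cap H_2$ can be written as $x=\sqrt P\,\Xi a=\sqrt P\,\Xi b$, where $a,b$ have disjoint supports and $\|a\|_1,\|b\|_1\le2$.

Since $\Xi(a-b)=0$, (11) gives $\sqrt m\,|a|\le\sqrt m\,|a-b|\le4w$. A second use of (11) gives $|x|\le6w\sqrt P$. So (ii) holds with $Q=(18K_1P)^2$, and $\Gamma(C_0,C_0)\le Q/2$. Since $C_*\ge P^2/4$ for $P<\frac12$, the theorem follows. ∎

### D. Noise Cases

*1) Division of the Noise:* The threshold in Theorem 3.1 and the limit (10) depend only on $P$. They are the same for a passive adversary ($\sigma_a=0$) as for a noiseless encoder ($\sigma_e=0$).

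*2) Large Noise:* As $P\to0$, we have $C_0\sim P/2$ and $C_*\sim P^2/2$. By Theorem 4.3, two free steganalyzers can remove all but a fraction of order $P$ of the capacity. No finite number of them can do better than this order.

*3) Largest Loss:* The gap
$$C_0-C_*=\frac12\log\frac{(1+P)^2}{1+P+P^2}$$
is largest at $P=1$. Finitely many free norm steganalyzers therefore never cost more than $\frac12\log\frac43$ nats per sample, about $0.21$ bit, and this constant is best possible.

## V. Previous Work Revisited

### A. The Composite Bound

Inequality (1) is an equality when the steganalyzers coincide, so it cannot be lowered as a general upper bound. Theorem 4.3 shows that it can be loose by an unbounded factor, even for two free norm steganalyzers.

Examining small groups of detectors does not repair this. By Theorem 4.2, for every fixed $j$, all composites of $j$ detectors can have capacity $C_0$ while the full composite has capacity near $C_*$.

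### B. Sphere Packing and Gaussian Correlation

For a passive adversary, [1, Sec. IV-B] explains $C_0$ as the exponent of the ratio between the volume of the permissible set and the volume of a noise sphere. This count does not extend to norm steganalyzers.

Let $\sigma_a=0$, and let $\gamma_c$ be the law of $\sqrt c\,G$. For a free norm steganalyzer, the proof of Lemma 4.1 gives an output law that has relative entropy $o(n)$ with respect to $\gamma_c$ and puts mass $1-o(1)$ on $\mathcal P_n$. Data processing then gives $\gamma_c(\mathcal P_n)\ge e^{-o(n)}$.

Royen's theorem [3] states that $\gamma_c(S\cap T)\ge\gamma_c(S)\gamma_c(T)$ for bodies $S,T$. So the same bound holds for any finite composite of free norm steganalyzers. For each $c'<c$, the ball $B(\sqrt{nc'})$ has exponentially small $\gamma_c$-measure. Bounding the density outside this ball shows that the composite permissible set has the same volume as $B(\sqrt{nc})$, up to a factor $e^{o(n)}$.

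The volume count thus predicts $C_0$ for the composites of Theorem 4.2, whose capacities are arbitrarily close to $C_*$.

## VI. Conclusions

For norm steganalyzers on the Gaussian stego-channel, the individual capacities bound the composite capacity from below as well as from above. They guarantee a positive rate exactly when $\sum_i(1-\theta_i)<1$. Steganalyzers that are individually free can together lower the effective signal-to-noise ratio from $P$ arbitrarily close to $P^2/(1+P)$, and never below it.

The exact value of $\Gamma$ for a given $k\ge2$, where it is positive, is not determined here. This includes the value of $\Gamma(C_0,C_0)$ within the range given by Theorem 4.3.

## Appendix A: Dimension Bound

*Proof of Lemma 3.2:* Put $\kappa=(C-f(\theta))/3$, $R=\sqrt{1+P}$ and $q=\lceil\theta n\rceil$. Let $\mathcal E$ be the ellipsoid of F6, with semi-axes $\alpha_1\ge\dots\ge\alpha_n\ge0$. Let $\Pi$ project onto the orthogonal complement of its first $q-1$ axes. The body $S'=\Pi S$ lies in $B(R\sqrt n)$ for large $n$, and it is covered by $e^{K_0n}$ balls of radius $\alpha_q$.

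By (3), $I(X-\Pi X)\le nf(\theta)+o(n)$, and hence $I(\Pi X)\ge2\kappa n$ for large $n$. Set $\rho=\sqrt{2\kappa}$, so that $\rho\le R$. By (4), $S'$ contains a $\rho\sqrt n$-separated set $\mathcal U$ with at least $e^{\kappa n}$ points.

Let $\lambda=\rho/(8R)$, and fix an integer $L>K_0/\kappa$. Since $S'$ is convex and contains the origin, it contains all the points
$$\sum_{l=1}^L\lambda^lu_l,\qquad u_1,\dots,u_L\in\mathcal U .$$
If two sequences first differ at position $l$, the distance between their sums exceeds
$$\lambda^l\left(\rho-\frac{2R\lambda}{1-\lambda}\right)\sqrt n\ge\frac{\lambda^L\rho}{2}\sqrt n .$$
There are more than $e^{K_0n}$ sequences, so two of the sums share a covering ball. Hence $\alpha_q\ge\alpha\sqrt n$, where $\alpha=\lambda^L\rho/4$.

The ellipsoid $\mathcal E$ therefore contains a $q$-dimensional ball of radius $\alpha\sqrt n$. For $r\le\alpha$, F6 and a comparison of $q$-dimensional volumes give
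$$e^{K_0n}\mathcal N(S,r\sqrt n)\ge\mathcal N(\mathcal E,r\sqrt n)\ge(\alpha/r)^{\theta n}.$$
Take $b=\alpha e^{-K_0/\theta}$. ∎

## Appendix B: Realization Through Encoder Noise

*Proof of Lemma 4.3:* We first fix $m$ and let $n\to\infty$. Write
$$H_i=\{x\in\mathbb R^m:|\langle v,x\rangle|\le1\text{ for all }v\in\mathcal V_i\},$$
where $\mathcal V_i$ is a finite set of nonzero vectors spanning $\mathbb R^m$. Split $y\in\mathbb R^n$ into $\lceil n/m\rceil$ blocks $y^{(b)}\in\mathbb R^m$, padding an incomplete last block with zeros. With $\tau=\sqrt{2\log n}$, define the bodies
$$\mathcal P_{i,n}=\{y\in B(\sqrt{nc}):|\langle v,y^{(b)}\rangle|\le1+\sigma_e|v|\tau\text{ for all }b\text{ and all }v\in\mathcal V_i\}.$$
Let $\bar\Phi$ denote the standard Gaussian upper tail.

**Inputs that pass.** Suppose that all complete blocks of $x$ lie in $H_i$ and that the remaining coordinates are zero. Then $|x|^2\le nP(1-1/m)$, so the variance test passes with probability $1-o(1)$. The other constraints fail with probability at most $2n|\mathcal V_i|\bar\Phi(\tau)=o(1)$. Both estimates are uniform in $x$.

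Fix any $j$ indices, and let $X$ be given by (i). Apply the memoryless coding theorem with the support of $X$ as the input alphabet. It gives codes of any rate below $I(X)/m$ that have vanishing error probability and pass all $j$ tests with probability tending to one.

**Energy of passing inputs.** Suppose $x$ passes all $k$ tests with probability at least $3/4$. We claim that, uniformly over such $x$,

$$|x|^2\le nQ+o(n). \tag{12}$$

If $\sigma_e=0$, every block lies in $\bigcap_iH_i$, and (ii) gives (12). Assume $\sigma_e>0$.

Every block satisfies $|\langle v,x^{(b)}\rangle|\le1+\sigma_e|v|\tau$ for all $v\in\bigcup_i\mathcal V_i$. Otherwise, by the symmetry of the noise, detection would have probability at least $1/2$. Since the vectors $v$ span $\mathbb R^m$, each block has energy $O(\log n)$.

Fix $\eta>0$ and $v\in\bigcup_i\mathcal V_i$. Let $\nu$ be the number of complete blocks with $|\langle v,x^{(b)}\rangle|>1+\eta$. These blocks trigger detection independently, each with probability at least
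$$p=\bar\Phi\left(\tau-\frac{\eta}{\sigma_e|v|}\right).$$
Thus $(1-p)^\nu\ge3/4$, which gives $\nu\le1/p$. From $\bar\Phi(u)\sim e^{-u^2/2}/(u\sqrt{2\pi})$, there is $\beta>0$ with $np\ge e^{\beta\sqrt{\log n}}$ for large $n$. Hence $\nu=o(n/\log n)$.

There are finitely many vectors $v$. So all these blocks, together with the incomplete one, have total energy $o(n)$. Every other block lies in $(1+\eta)\bigcap_iH_i$. By (ii), $|x|^2\le(1+\eta)^2nQ+o(n)$. Since $\eta$ is arbitrary, (12) follows.

**Growing the blocks.** For all large $m$, choose a strictly increasing sequence $n_m$ such that the following hold whenever $n\ge n_m$ and the block length is $m$.

1) For each choice of $j$ indices, the codes above have rate at least $I(X)/m-1/m$, and their error and detection probabilities are at most $1/m$.
2) The right side of (12) is at most $n(Q+1/m)$.

Define $\mathbf g_i$ by using block length $m$ for $n_m\le n<n_{m+1}$, and the variance test alone for the finitely many smaller $n$. By (i) and 1), the composite of any $j$ of these norm steganalyzers is free.

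If $C(\mathbf h)>0$, apply Lemma 2.1 to $\mathbf h$. By 2), its safe inputs have energy at most $nQ+o(n)$. Then (3) gives $C(\mathbf h)\le\frac12\log(1+Q)$. ∎
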